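# GAP PROBABILITY OF RANDOM MATRICES IN AN ARBITRARY EXTERNAL SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Hikami studied the probability $E$ that an interval contains no level, at the closure of a spectral gap. They found it to be asymptotically Gaussian in the mean number $\tilde s$ of levels in the interval. We ask what remains of this law when the source, the size of the matrix and the interval are all arbitrary. For a fixed Hermitian matrix plus a matrix of the Gaussian unitary ensemble, and for any bounded interval with $\tilde s>1/2$, we prove that $-\ln E$ is given, within absolute constant factors, by an explicit double integral of the mean density of states. Nothing is assumed about the source and no limit is taken. In particular the Gaussian law always holds as an inequality, $E\le\exp(-c\tilde s^2)$, with one constant $c>0$ for all sources. The two-sided estimate also holds for the gap closure (Pearcey) kernel, uniformly in its parameter. We do not determine the best constants.

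## 1. INTRODUCTION

Long intervals free of levels are much rarer for a random matrix than for independent energies. If an interval holds $\tilde s$ levels on average, its probability of being empty is $e^{-\tilde s}$ for a Poisson spectrum, whereas the sine and Airy kernels give

$$\ln E\sim-C\tilde s^{\,2}\tag{1.1}$$

at large $\tilde s$ (see [3] for a review). Brézin and Hikami conjectured (1.1) for the kernel which arises when an external source is tuned so that a gap closes [2], and then derived it from a Hamiltonian system [1]. For a density vanishing like $|x|^\beta$, it is the law $\exp(-Cs^{2\beta+2})$ proposed in [4].

The model of [1] is the $N\times N$ complex Hermitian matrix

$$H=H_0+V,\qquad P(V)\propto e^{-\mathrm{Tr}V^2/2t},\tag{1.2}$$

with a non-random source $H_0$ (there $t=1/N$). Dai, Xu and Zhang [5] proved and refined the asymptotic formula of [1], for a symmetric interval and bounded values of the parameter of the kernel. On the macroscopic scale there is a variational large deviation principle [6].

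A general source, however, can produce isolated levels, small bands and almost closed gaps on many scales at once, and even the sine kernel may fail [7]. The Wegner and Minami estimates of [8] hold for every $H_0$, but they limit the presence of levels rather than their absence. Johnston [9] recently obtained Gaussian bounds on spacings at finite $N$, in the bulk of invariant ensembles with a convex potential, with constants that depend on the potential and on the part of the bulk considered.

We ask whether some source can make empty intervals more likely than (1.1) suggests, and whether the density of states always determines the size of $\ln E$. Let $\rho(x)=\langle\mathrm{Tr}\,\delta(x-H)\rangle$ be the exact mean density, of total mass $N$. For a bounded interval $I=(a,b)$, let $E(I)$ be the probability that $I$ contains no level, $\tilde s=\int_I\rho$, and $d(x)$ the distance from $x$ to the complement of $I$. Define

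$$Q(x,\eta)=\frac{\eta^2}{t}+\int\frac{\eta^2\rho(y)\,dy}{(x-y)^2+\eta^2},\tag{1.3}$$

$$W(I)=\int_I\rho(x)\,Q\big(x,d(x)\big)\,dx.\tag{1.4}$$

One may read $Q(x,\eta)$ as the work needed to move a level from $x$ by a distance $\eta$, against the source and against the other levels.

**Theorem.** *There are absolute constants $c,C>0$ such that, for every $N$, $t$ and $H_0$ in (1.2), and every bounded interval with $\tilde s>1/2$,*

$$c\,W(I)\le-\ln E(I)\le C\,W(I).\tag{1.5}$$

*If $\tilde s\le1/2$, then $\tilde s\le-\ln E(I)\le2\tilde s$.*

Now $Q(x,d(x))$ is at least half the mass of $\rho$ between $x$ and the nearer end point. Integrating over each half of $I$ gives $W\ge\tilde s^2/8$. Hence for all sources and all bounded intervals

$$E(I)\le e^{-c\tilde s^2}.\tag{1.6}$$

We have not found either (1.5) or (1.6) in the literature.

The bound (1.6) controls the level spacings. Unfold the levels $x_1<\dots<x_N$ by $F(x)=\int_{-\infty}^x\rho$. An unfolded spacing larger than $s$ covers one of the intervals $(ks/2,(k+1)s/2)$, so that

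$$\frac1N\sum_{i<N}P\big(F(x_{i+1})-F(x_i)>s\big)\le\frac2s\,e^{-cs^2}.\tag{1.7}$$

Thus, for any source, the largest unfolded spacing of the whole spectrum is $O(\sqrt{\ln N})$ with high probability. This order is attained in the bulk when $H_0=0$ [10].

The proof uses convexity in place of Fredholm theory. The law of the levels is known to be log-concave [11]. We use the more precise fact that the Hessian of its action lies between those of two Coulomb gases. We combine this with a transport inequality of the type found in [12]; a related midpoint argument appears in [9]. We also use a monotonicity property of the kind familiar for non-intersecting paths [13].

Section 2 collects the tools. Sections 3 and 4 prove the two halves of (1.5). Three auxiliary derivations are given in Appendices A–C, and Appendix D treats the gap closure kernel.

## 2. The distribution of the levels

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ means equality within such factors. We write

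$$n=\tilde s,\qquad \ell=b-a,\qquad S=-\ln E(I).$$

Rescaling $H$ by $t^{-1/2}$ preserves $n$, $S$ and $W$, so we take $t=1$. These quantities are continuous in $H_0$, so we assume that its eigenvalues $h_1<\dots<h_N$ are distinct.

By the Itzykson–Zuber formula [16], the joint density $p=e^{-U}$ of the levels has the two forms

$$p(x)\propto\Delta(x)\,D(x)\,e^{-|x|^2/2},\qquad D(x)=\det(e^{h_ix_j}),\tag{2.1}$$

$$p(x)\propto\Delta(x)^2\,\Omega(x)\,e^{-|x|^2/2},\qquad\Omega(x)=\int_{U(N)}e^{\mathrm{Tr}\,H_0\,g\,\mathrm{diag}(x)\,g^\dagger}dg,\tag{2.2}$$

where $\Delta=\prod_{j<k}(x_k-x_j)$. Hölder's inequality shows that $\ln\Omega$ is convex. In Appendix C we show that $\ln D$ is concave on the chamber $x_1<\dots<x_N$. By Prékopa's theorem, every linear function of the ordered levels is then log-concave, also after conditioning on a convex event.

For a real $b$, let $\nu_i$ be the law conditioned on $x_i\ge b$, with average $\langle\cdot\rangle_i$. We put $x_{N+1}=+\infty$, so that $\nu_{N+1}$ is the unconditioned law. Appendix C also proves

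$$\langle x_k\rangle_i\le\langle x_{k+r}\rangle_{i+r}\qquad(r\ge1,\ k+r\le N,\ i+r\le N+1).\tag{2.3}$$

**Numbers of levels.** The number $\mathcal N(J)$ of levels in an interval or half-line $J$ is distributed as a sum of independent Bernoulli variables (Appendix A). Hence $1-n\le E(I)\le e^{-n}$, which settles the case $n\le1/2$. From now on $n>1/2$.

Let $\mathcal N(y)$ count the levels below $y$, and let $v(y)$ be its standard deviation. The Bernoulli representation gives

$$\mathrm{Var}\,\mathcal N(J)\le\int_J\rho,\qquad|v(y)-v(y')|\le|F(y)-F(y')|^{1/2}.\tag{2.4}$$

Let $m_j$ and $\sigma_j$ be the median and the standard deviation of $x_j$. If a Bernoulli sum has an integer mean, this integer is a median [17]. Since $P(x_j\le y)=P(\mathcal N(y)\ge j)$, it follows that

$$j-1\le F(m_j)\le j.\tag{2.5}$$

For smooth statistics, Appendix B gives

$$\mathrm{Var}\sum_k\frac1{x_k-z}\le\frac1{4(\mathrm{Im}\,z)^2},\tag{2.6}$$

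and deduces from it

$$\int_{b-r}^{b-r/2}\rho\le C\sqrt S\qquad(0<r\le\ell/2).\tag{2.7}$$

**Log-concave variables.** We use the following standard facts [18]. A log-concave variable $X$ with density $f$, distribution function $G$, median $m$ and standard deviation $\sigma$ satisfies

$$\frac c\sigma\min(G,1-G)\le f\le\frac1\sigma,\qquad|\langle X\rangle-m|\le\sigma,\qquad\langle(X-m)^4\rangle\le C\sigma^4.\tag{2.8}$$

If moreover $X\ge0$, then

$$\langle X^2\rangle\le2\langle X\rangle^2,\qquad P(X\le M)\ge\tfrac14\ \Longrightarrow\ \langle X\rangle\le5M.\tag{2.9}$$

The implication holds because $P(X>\lambda M)\le(3/4)^\lambda$ for $\lambda\ge1$.

**The function $Q$.** We have $Q=\eta^2+\langle Y\rangle$, where

$$Y(x,\eta)=\sum_k\frac{\eta^2}{(x_k-x)^2+\eta^2},\qquad\mathrm{Var}\,Y\le\frac14\tag{2.10}$$

by (2.6). Both $Q$ and $Y$ increase with $\eta$, and both decrease after division by $\eta^2$. Comparing denominators, we find for $\lambda\ge1$

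$$Q(x',\eta')\le3\lambda^2Q(x,\eta)\quad\text{if }\eta'\le\lambda\eta\text{ and }|x-x'|\le\lambda\eta,\tag{2.11}$$

and likewise for $Y$. By (2.5), the counting function of the medians differs from $F$ by at most one. An integration by parts then gives

$$\sum_k\frac{\eta^2}{(m_k-x)^2+\eta^2}\ge\langle Y(x,\eta)\rangle-2.\tag{2.12}$$

Finally, $Q$ has a minimal rate of growth:

$$Q(x,\eta)\le C(\eta/L)^{1/2}\big(1+Q(x,L)\big)\qquad(0<\eta\le L).\tag{2.13}$$

To prove this, translate $x$ to $0$ and regard $p$ as a symmetric density on $\mathbb R^N$. Set

$$\psi(y)=\frac{L^2}{y^2+L^2},\qquad\Lambda=\sum_j\big(\psi(x_j)\partial_jU-\psi'(x_j)\big).$$

The function $\Lambda$ is smooth and of polynomial growth. For any such function $A$, integration by parts gives $\langle\Lambda A\rangle=\langle\sum_j\psi(x_j)\partial_jA\rangle$. In particular $\langle\Lambda\rangle=0$. Taking $A=\Lambda$ and integrating by parts once more,

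$$\langle\Lambda^2\rangle=\Big\langle\sum_{j,k}\psi(x_j)\psi(x_k)\partial_j\partial_kU+\sum_j\psi'(x_j)^2\Big\rangle\le\Big\langle\sum_j\psi(x_j)^2+\sum_{j,k}\psi[x_j,x_k]^2\Big\rangle.$$

The inequality uses the convexity of $\ln\Omega$. Square brackets denote a divided difference, equal to the derivative on the diagonal. Since $\psi[y,y']^2\le\psi(y)\psi(y')/L^2$, (2.10) yields $\langle\Lambda^2\rangle^{1/2}\le(1+Q(0,L))/L$.

Next take $A=\sum_jf(x_j)$ with $f(y)=\int_\eta^L y(y^2+u^2)^{-1}du$. By (2.6), its standard deviation is at most $\frac12\ln(L/\eta)$. From $f'=\eta/(y^2+\eta^2)-L/(y^2+L^2)$ we get

$$\frac\eta{y^2+\eta^2}\le\psi f'+\frac{2\psi}L.$$

Sum over the levels and apply the Cauchy–Schwarz inequality to the covariance $\langle\Lambda A\rangle$. This gives

$$\langle Y(0,\eta)\rangle\le\frac\eta L\Big(2+\frac12\ln\frac L\eta\Big)\big(1+Q(0,L)\big).$$

Together with $\eta^2\le(\eta/L)^2Q(0,L)$, this proves (2.13).

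## 3. The cost of displacing levels

In this section we prove $W\le CS$.

**A displacement inequality.** Let $b$ be any real number, and let $i<l\le N+1$ satisfy $P(x_l\ge b)\ge1/2$. Put

$$r=l-i,\qquad\gamma_j=\langle x_j\rangle_l,\qquad u_j=\langle x_j\rangle_i-\gamma_j,\qquad\Sigma=-\ln P(x_i\ge b).$$

We claim that, for any set $\mathcal J$ of indices and any numbers $\delta_j$ with $\sigma_j/8\le\delta_j\le u_j$ for $j\in\mathcal J$,

$$\sum_{j\in\mathcal J}Q(m_j,\delta_j)\le C\big(\Sigma+r|\mathcal J|\big).\tag{3.1}$$

Couple $x\sim\nu_l$ and $x'\sim\nu_i$ by optimal quadratic transport. By McCann's theorem [19], the functional $\int f\ln f$ of the density of $(x+x')/2$ is at most the mean of its values for $\nu_l$ and $\nu_i$. Relative to $\nu_l$, the entropy of the midpoint is non-negative and that of $\nu_i$ is at most $\Sigma$. Therefore

$$\Sigma\ge\Big\langle U(x)+U(x')-2U\Big(\frac{x+x'}2\Big)\Big\rangle\ge\Big\langle\frac{|x-x'|^2}4+\sum_{j<k}\frac{(X'_{jk}-X_{jk})^2}{(X'_{jk}+X_{jk})^2}\Big\rangle,\tag{3.2}$$

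where $X_{jk}=x_k-x_j$ and $X'_{jk}=x'_k-x'_j$. In the last step we used (2.1), the concavity of $\ln D$, and $-\ln(1-w)\ge w$.

By (2.9), $\langle(X+X')^2\rangle\le2\langle X+X'\rangle^2$. The Cauchy–Schwarz inequality thus turns (3.2) into a statement about mean positions:

$$\Sigma\ge\frac14\sum_ju_j^2+\frac12\sum_{j<k}\frac{(u_k-u_j)^2}{\big(2|\gamma_k-\gamma_j|+|u_k-u_j|\big)^2}.\tag{3.3}$$

Fix $j\in\mathcal J$. If $u_k\le\delta_j/2$, the pair $\{j,k\}$ contributes to (3.3) at least $c\,w_k$, where

$$w_k=\frac{\delta_j^2}{(\gamma_k-\gamma_j)^2+\delta_j^2}.$$

If $u_k>\delta_j/2$, then (2.3) shows that either $k>N-r$ or $\gamma_{k+r}-\gamma_k>\delta_j/2$. An interval of length $\delta_j/2$ contains at most $r$ points $\gamma_k$ of this kind. Their weights $w_k$ therefore add up to at most $Cr$.

It remains to bound $\sum_kw_k$ from below. With probability at least $3/4$ we have $|x_j-m_j|\le3\sigma_j$. Since the levels are ordered, $|x_k-x_j|\le|m_k-m_j|+3\sigma_j$ with probability at least $1/4$. Hence, by (2.9),

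$$|\gamma_k-\gamma_j|\le2\langle|x_k-x_j|\rangle\le C\big(|m_k-m_j|+\delta_j\big).$$

Then (2.12) gives $\sum_kw_k\ge c\langle Y(m_j,\delta_j)\rangle-C$. Also $u_j^2\ge\delta_j^2$. Summing over $j$, each pair being used at most twice, we obtain (3.1).

**The fluctuations of one level.** A first consequence is

$$Q(m_j,\sigma_j)\le C\big(1+v(m_j)\big).\tag{3.4}$$

Take $b=m_j$, $i=j$ and $l=\min(N+1,\,j+\lceil10v(m_j)\rceil)$. By (2.5) and Chebyshev's inequality, $P(x_l<b)\le1/100$. Conditioning on an event of probability $1-\epsilon$ moves the mean of $x_j$ by at most $\sigma_j\sqrt{\epsilon/(1-\epsilon)}$. On the other hand, since the density of $x_j$ is at most $1/\sigma_j$,

$$\langle x_j\rangle_j-\langle x_j\rangle=\langle|x_j-m_j|\rangle\ge\sigma_j/4.$$

Thus $u_j\ge\sigma_j/8$. Now (3.1), with $\mathcal J=\{j\}$, $\delta_j=\sigma_j/8$ and $\Sigma=\ln2$, gives (3.4).

We return to $I=(a,b)$ and prove the intermediate bound

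$$W\le C(S+n^2).\tag{3.5}$$

There are two cases, separated by a sufficiently large absolute constant $C_1$.

**First case: $v(b)\ge C_1n$.** Write $v=v(b)$, $j=\lceil F(b)\rceil$ and $\sigma=\sigma_j$. Since $v$ is large and $v^2\le\min(F(b),N-F(b))$, there are points $y_\pm$ with $F(y_\pm)=F(b)\pm v$. On $[y_-,y_+]$, (2.4) gives $v/2\le v(y)\le2v$. The Berry–Esseen theorem gives there

$$G(y):=P(x_j\le y)=\Phi\Big(\frac{F(y)-F(b)}{v(y)}\Big)+O(1/v),$$

where $\Phi$ is the normal distribution function. For $C_1$ large, $G$ stays away from $0$ and $1$ on this interval, so $G'\asymp1/\sigma$ by (2.8). Comparing the two resulting estimates of $G(y)-G(b)$, we find

$$1+|F(y)-F(b)|\asymp1+v|y-b|/\sigma,\qquad y_-\le y\le y_+.\tag{3.6}$$

We use (3.6) at three places.

- At $y=y_\pm$ it gives $|y_\pm-b|\ge c\sigma$.
- At $y=a$ it gives $v\ell/\sigma\le Cn$.
- At $y=m_j$ it gives $|m_j-b|\le C\sigma$, so that $Q(b,\sigma)\le Cv$ by (2.11) and (3.4).

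By (3.6), the interval $[y_-,y_+]$ contributes at most $C(1+v\ell/\sigma)\le Cn$ to the integral in $Q(b,\ell)$. The rest of the integral and the term $\ell^2$ contribute at most $C(\ell/\sigma)^2Q(b,\sigma)\le Cn^2/v\le Cn$. Hence $W\le3nQ(b,\ell)\le Cn^2$.

**Second case: $v(b)<C_1n$.** Now $v(y)\le Cn$ on $[a,b]$. We use only this condition, which is symmetric under reflection. Let $r_j$ be the distance from $j$ to $[F(a),F(b)]$. From (2.4), (2.5), (3.4), and Bernstein's inequality for $\mathcal N(a)$ and $\mathcal N(b)$,

$$Q(m_j,\sigma_j)\le C(n+r_j),\qquad P(x_j\in I)\le Ce^{-cr_j/n}.\tag{3.7}$$

Since $d(x_j)\le d(m_j)+|x_j-m_j|$, (2.11) gives, with the convention $Q(x,0)=0$,

$$Q(x_j,d(x_j))\le12\,Q(m_j,d(m_j))+12\Big(1+\frac{(x_j-m_j)^2}{\sigma_j^2}\Big)Q(m_j,\sigma_j).$$

We multiply by the indicator of $x_j\in I$, average, and sum over $j$. The left side becomes $W$. By Cauchy–Schwarz, (2.8) and (3.7), the last term contributes at most $C\sum_j(n+r_j)e^{-cr_j/n}\le Cn^2$.

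At most $n+2$ medians lie in $I$. Those with $d(m_j)<4\sigma_j$ contribute at most $Cn$ each. Therefore

$$W\le Cn^2+12W^*,\qquad W^*=\sum_{j:\ d(m_j)\ge4\sigma_j}Q(m_j,d(m_j)).\tag{3.8}$$

If $W^*>0$, choose an index $i$ of this sum such that the terms $j\le i$ and the terms $j\ge i$ each add up to at least $W^*/2$. When $I$ is empty, either $x_i\ge b$ or $x_i\le a$. After a reflection we may assume $P(x_i\ge b)\ge\frac12e^{-S}$.

Let $l$ be the first index with $m_l\ge b$, or $N+1$ if there is none. Then $l-i\le n+2$ and $P(x_l\ge b)\ge1/2$. For the indices $j\ge i$ of the sum (3.8),

$$\langle x_j\rangle_i\ge b,\qquad\gamma_j\le\langle x_j\rangle+\sigma_j\le m_j+2\sigma_j,$$

so $u_j\ge d(m_j)/2$. Applying (3.1) with $\delta_j=d(m_j)/2$ gives $W^*\le C(S+n^2)$. This proves (3.5).

**Removing the term $n^2$.** We finally show that $n^2\le CS$. We may assume $S\le n^2$, so that $W\le Cn^2$ by (3.5). We may also assume that the right half of $I$ carries mass at least $n/2$.

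Choose $r_1<r_2\le\ell/2$ such that $[b-r_1,b]$ and $[b-r_2,b]$ have masses $n/6$ and $n/3$. Then $Q(b,r_1)\ge n/12$, and (2.13) gives $Q(b,r_2)\ge cn(r_2/r_1)^{1/2}$. The interval $[b-\ell/2,b-r_2]$ has mass at least $n/6$, and $Q(x,d(x))\ge Q(b,r_2)/3$ on it. Hence

$$W\ge cn^2(r_2/r_1)^{1/2}.$$

It follows that $r_2/r_1\le C$. A bounded number of the intervals of (2.7) then cover $[b-r_2,b-r_1]$, whose mass is $n/6$. Thus $n\le C\sqrt S$, and (3.5) becomes $W\le CS$.

## 4. Opening a gap

We now prove $S\le CW$ by an explicit change of variables. Since $W\ge n^2/8$, errors of order $n^2$ are harmless.

**The map.** Define $\delta$ by $Q(b,\delta)=n/2$. Since $Q(b,\ell)\ge n/2$, we have $\delta\le\ell$. Choose a cut $x_0$ in the middle third of $I$, and let $T(x)=x+\xi(x)$, where

$$\xi(x)=\tfrac12\Big(b-x+\sqrt{(b-x)^2+4\delta^2}\Big)\qquad(x>x_0).\tag{4.1}$$

For $x<x_0$ we use the mirror image of this construction at $a$, with its own $\delta$. Then $T$ is strictly increasing, its range avoids $I$, and its jump at $x_0$ is at most $3\ell$.

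To the right of the cut we have $x-b=\delta^2/\xi-\xi$. This implies

$$T[x,x']=\frac1{1+\xi(x)\xi(x')/\delta^2},\tag{4.2}$$

$$\max(\delta,b-x)\le\xi\le b-x+\delta\quad(x\le b),\qquad\xi^2\le\frac{\delta^4}{(x-b)^2+\delta^2}\quad(x\ge b).\tag{4.3}$$

Apply $T$ to every level, and write $\xi_j=\xi(x_j)$. We have $E(I)\ge\int p(Tx)\prod_jT'(x_j)\,dx$, so Jensen's inequality gives

$$S\le\Big\langle U(Tx)-U(x)-\sum_j\ln T'(x_j)\Big\rangle.$$

Let $\phi(w)=w-1-\ln w$. By (2.2) and the convexity of $\ln\Omega$,

$$U(Tx)-U(x)\le\sum_j\xi_j\partial_jU+\frac12\sum_j\xi_j^2+\sum_{j\ne k}\phi\big(T[x_j,x_k]\big).$$

The source appears only in the linear term. Its average is $-\int\rho'\xi$, which is at most $\int\rho\,\xi'+3\ell\rho(x_0)$. Since $\xi'-\ln T'=\phi(T')$, we arrive at

$$S\le3\ell\rho(x_0)+\Big\langle\frac12\sum_j\xi_j^2+\sum_{j,k}\phi\big(T[x_j,x_k]\big)\Big\rangle.\tag{4.4}$$

We average (4.4) over $x_0$, uniform in the middle third of $I$. The first term is then at most $9n$. For the pairs we use the elementary bounds

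$$\phi\Big(\frac1{1+w}\Big)\le\frac12\ln(1+w^2),\qquad\phi(1+w+w')\le4\min(w,w^2)+4\min(w',w'^2),$$

valid for $w,w'\ge0$. The first applies to two levels on the same side of the cut. The second applies to levels on opposite sides, for which $T[x_j,x_k]=1+(|\xi_j|+|\xi_k|)/|x_j-x_k|$.

By symmetry it suffices to bound the average of $\sum_{x_j>x_0}e_j$, where

$$e_j=\xi_j^2+\sum_{x_k\ge x_j}\ln\Big(1+\frac{\xi_j^2\xi_k^2}{\delta^4}\Big)+\sum_{x_k<x_0}\min(w_{jk},w_{jk}^2),\qquad w_{jk}=\frac{\xi_j}{x_j-x_k}.\tag{4.5}$$

**Levels outside the interval.** Put $q_k=\delta^2/((x_k-b)^2+\delta^2)$, and let $x_j\ge b$. By (4.3), $\xi_j^2\le\delta^2q_j$. If $x_k<x_0$, then $\delta\le3(b-x_k)$, so $w_{jk}^2\le10q_jq_k$. Thus $e_j\le11q_j(\delta^2+Y(b,\delta))$. By (2.10), these levels contribute on average at most $11(Q(b,\delta)^2+\frac14)\le Cn^2$.

**Levels inside the interval.** Let $a+\ell/3<x_j<b$, and put $R(\eta)=\eta^2+Y(b,\eta)+\mathcal N(I)$. We claim that the average over $x_0$ of $e_j\mathbf 1_{x_0<x_j}$ is at most

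$$C\int_\delta^{2\xi_j}R(\eta)\frac{d\eta}\eta.\tag{4.6}$$

This is clear for the term $\xi_j^2$, because $\xi_j\ge\delta$. The other terms of (4.5) are of three kinds.

- If $x_j\le x_k<b$, then $\xi_k\le\xi_j$, and the logarithm is at most $4\ln(2\xi_j/\delta)$. There are at most $\mathcal N(I)$ such terms.
- If $x_k\ge b$, then by (4.3) the logarithm is at most
$$\ln\frac{(x_k-b)^2+4\xi_j^2}{(x_k-b)^2+\delta^2}=2\int_\delta^{2\xi_j}\frac{\eta^2}{(x_k-b)^2+\eta^2}\frac{d\eta}\eta.$$
- If $x_k<x_j$, the cut separates the two levels with probability at most $3(x_j-x_k)/\ell$. Since $\xi_j\le2\ell$, the averaged term is at most $\min(6,w_{jk}^2)\le7w_{jk}^2/(1+w_{jk}^2)$. These terms add up to at most $7Y(x_j,\xi_j)\le21Y(b,\xi_j)$, which is covered by the range $\xi_j\le\eta\le2\xi_j$ of (4.6).

This proves the claim.

Let $J_\eta$ be the interval of points $x\in(a+\ell/3,b)$ with $2\xi(x)>\eta$, where $\xi$ is given by (4.1), and let $n_\eta=\int_{J_\eta}\rho$. The sum of (4.6) over $j$ is $C\int_\delta^\infty\mathcal N(J_\eta)R(\eta)\,d\eta/\eta$.

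For $\eta\ge\delta$, the variable $R(\eta)$ has mean at most $3Q(b,\eta)$ and standard deviation at most $2\sqrt n$. By (2.4),

$$\langle\mathcal N(J_\eta)R(\eta)\rangle\le3n_\eta Q(b,\eta)+2\sqrt{n\,n_\eta}\le4n_\eta Q(b,\eta)+\frac n{Q(b,\eta)}.$$

Since $Q(b,\delta)>1/4$, (2.13) gives $Q(b,\eta)\le C(\eta/L)^{1/2}Q(b,L)$ for $\delta\le\eta\le L$. The last term above therefore has a bounded integral against $d\eta/\eta$. The levels inside the interval thus contribute at most

$$C+C\int_{a+\ell/3}^b\rho(x)\,Q\big(b,2\xi(x)\big)\,dx.$$

On this range $2\xi\le4\max(\delta,b-x)$ and $b-x\le2d(x)$. By (2.11), $Q(b,2\xi(x))\le8n+CQ(x,d(x))$. Collecting all terms gives $S\le C(W+n^2)\le CW$, which completes the proof of the theorem.

## 5. SUMMARY AND DISCUSSION

For the ensemble (1.2), the mean density and the variance $t$ determine $\ln E(I)$ within absolute factors, for every source and every bounded interval. The Gaussian law of Brézin and Hikami is always an upper bound on $E$. For $\tilde s>1/2$, it gives the true order of $\ln E$ exactly when the mean work $W/\tilde s$ needed to remove one level is of order $\tilde s$.

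The formula also shows how the Gaussian law is exceeded. Suppose that $\rho$ is at most a constant times $\rho_0$ everywhere, and comparable to $\rho_0$ on $I$. Then $W$ is comparable to $\tilde s^2+\tilde s^3/(t\rho_0^2)$, so the decay crosses over to a cubic one at $\tilde s\sim t\rho_0^2$.

As another illustration, take the regime discussed at the end of [1], in which $t=1/N$ and $N\to\infty$ at fixed $I=(-s/2,s/2)$. Suppose that $\rho/N$ converges weakly to a probability density comparable to $|x|^\beta$ near $0$, either on both sides or on one side of an edge. Then $W/N^2$ converges, and for small $s$ its limit is comparable to

$$s^{\beta+3}\Big(1+\int_s^1y^{\beta-2}dy\Big).$$

This is of order $s^{2\beta+2}$ for $0\le\beta<1$, which includes the three cases of [1]. For $\beta>1$, a behavior which suitable sources produce [20], it is of order $s^{\beta+3}$.

The method does not give the best constant in (1.6). It relies on the determinant in (2.1), so it leaves the real symmetric case open.

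## Appendix A: The number of levels in an interval

For Hermitian kernels the Bernoulli representation is standard [14]. The kernel of (1.2) is not symmetric, so we give a direct argument.

Let $g_j(x)=e^{h_jx-x^2/2}$. Let $w$ equal $\zeta$ on a bounded interval $J$ and $1$ elsewhere. Andréief's identity gives

$$\langle\zeta^{\mathcal N(J)}\rangle\propto\det\Big(\int w(x)\,x^{i-1}g_j(x)\,dx\Big).$$

Suppose that this vanishes at some $\zeta\notin(-\infty,0]$. Then there is a non-zero complex polynomial $q$, of degree $r<N$, such that $wq$ is orthogonal to all the $g_j$. The same is true of $f_\theta=\mathrm{Re}(e^{i\theta}wq)$. For almost every $\theta$, the function $f_\theta$ is a polynomial of exact degree $r$ on each of the three pieces of the line.

Such an $f_\theta$ changes sign at least $N$ times. Indeed, if it changed sign only at $y_1,\dots,y_k$ with $k<N$, consider the determinant of $g_1,\dots,g_{k+1}$ at the points $y_1,\dots,y_k,x$. By (C.1) it changes sign exactly at the $y_i$, so it could not be orthogonal to $f_\theta$.

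Since $w=1$ near $\pm\infty$, the number of sign changes has the parity of $r$. It is therefore at least $r+2$.

Now average over $\theta$. On $J$, the factor $\zeta$ only rescales the function and shifts $\theta$. So the mean number of zeros of $f_\theta$ away from the end points equals that of $\mathrm{Re}(e^{i\theta}q)$. Together with the end points at which $q$ vanishes, this is at most $r$. At any other end point, the sign changes with probability $|\arg\zeta|/\pi<1$. The mean number of sign changes is thus less than $r+2$, a contradiction.

All zeros of the generating polynomial therefore lie in $(-\infty,0]$. It factorizes as $\prod_{k=1}^N(1-p_k+p_k\zeta)$ with $0\le p_k\le1$. Half-lines follow by a limit.

## Appendix B: The variance of the resolvent

Variance bounds independent of the weight are known for orthogonal polynomial ensembles [15]. The argument below applies to (2.1), and also after multiplying all the $g_j$ by one bounded positive function.

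Let $\Pi$ be the projection on polynomials of degree less than $N$ defined by $\int(\Pi f)g_j=\int fg_j$ for all $j$. Let $A_f$ be the operator $q\mapsto\Pi(fq)$ on these polynomials. Andréief's identity reads $\langle\prod_kf(x_k)\rangle=\det A_f$. Expanding its logarithm to second order gives

$$\mathrm{Cov}\Big(\sum_kf_1(x_k),\sum_kf_2(x_k)\Big)=\mathrm{Tr}\,(A_{f_1f_2}-A_{f_1}A_{f_2}).$$

Take $B(x)=(x-\bar z)/(x-z)$, which has modulus one. The operator $M=1-A_{\bar B}A_B$ annihilates every $q$ with $q(z)=0$, so its rank is at most one. Hence

$$\mathrm{Var}\sum_kB(x_k)=\mathrm{Tr}\,M=1-\det(1-M)=1-\Big|\Big\langle\prod_kB(x_k)\Big\rangle\Big|^2\le1.\tag{B.1}$$

Since $B=1+(z-\bar z)/(x-z)$, this gives (2.6).

Fix a smooth $\chi\ge0$, supported in $(0,2)$ and equal to $1$ on $[1/2,1]$. It has a compactly supported extension $\tilde\chi$ to the plane with $|\bar\partial\tilde\chi|\le C|\mathrm{Im}\,z|$, and

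$$\chi(x)=\frac1\pi\int\frac{\bar\partial\tilde\chi(z)}{x-z}\,d^2z.$$

By (2.6) and Minkowski's inequality, the statistic $X=\sum_k\chi((b-x_k)/r)$ has variance at most $C$. The same holds in the ensemble weighted by $e^{-\theta X}$, so the second derivative of $\ln\langle e^{-\theta X}\rangle$ is at most $C$. For $r\le\ell/2$ we have $X=0$ whenever $I$ is empty. Thus

$$E(I)\le\langle e^{-\theta X}\rangle\le e^{-\theta\langle X\rangle+C\theta^2}.$$

Optimizing in $\theta$ gives $\langle X\rangle\le C\sqrt S$, and hence (2.7).

## Appendix C: Interlacing arrays

Factor $e^{h_Nx_j}$ out of the $j$-th column of $D$, subtract neighboring columns, and write the differences as integrals. By induction,

$$D(x)=\Delta(h)\int\exp\Big(\sum_{r=1}^Nh_r\Big(\sum_kx^r_k-\sum_kx_k^{r-1}\Big)\Big)\prod_{r<N}dx^r.\tag{C.1}$$

Here the row $x^r$ has $r$ entries, $x^N=x$, and the rows interlace: $x^r_k\le x^{r-1}_k\le x^r_{k+1}$. This domain is convex and the exponent is linear. So $D$ is positive on the chamber, and log-concave by Prékopa's theorem.

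The volume of the set of such arrays is proportional to $\Delta(x)$. Thus (2.1) is the law of the common top row of two interlacing arrays. The weight of a pair of arrays is a product of one function for each entry, and this function is the same along each row.

It suffices to prove (2.3) for a shift by one. Let $y$ and $x$ be pairs of arrays, with the conditions $y^N_i\ge b$ and $x^N_{i+1}\ge b$ respectively. Fix the last entry of every row of $y$ and the first entry of every row of $x$. The remaining entries $y^r_k$ and $x^r_{k+1}$, $1\le k<r$, are indexed by the same set. Call their conditional densities $f$ and $g$.

Replace $y^r_k$ by $\min(y^r_k,x^r_{k+1})$, and $x^r_{k+1}$ by the corresponding maximum. With the conventions $x^r_{r+1}=+\infty$ and $y^r_0=-\infty$, the fixed entries obey the same rule and both extended arrays interlace. Interlacing is therefore preserved. So are the two conditions involving $b$ and the product of the weights. Hence

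$$f(y)\,g(x)\le f(y\wedge x)\,g(y\vee x).$$

By the Holley–Preston theorem [21], this inequality implies that every increasing function has a mean under $f$ no larger than its mean under $g$. Apply this to one coordinate of the top row, and average over the fixed entries. We obtain $\langle x_k\rangle_i\le\langle x_{k+1}\rangle_{i+1}$.

## Appendix D: The gap closure kernel

Let $\rho_\alpha$ and $E_\alpha$ be the density and the gap probability of the kernel with real parameter $\alpha$ in Appendix D of [1]. We show that, for every $\alpha$ and every bounded interval with $\int_I\rho_\alpha>1/2$,

$$-\ln E_\alpha(I)\asymp\int_I\int_{\mathbb R}\frac{d(x)^2\rho_\alpha(x)\rho_\alpha(y)}{(x-y)^2+d(x)^2}\,dy\,dx,\tag{D.1}$$

with the constants of (1.5).

The kernel is a locally uniform limit of rescaled kernels of (1.2), up to conjugation [22]. Denote the rescaled variances and densities by $t_N$ and $\rho_N$. Gap probabilities and densities converge on bounded sets, so we only have to control

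$$\kappa_N(R)=\frac1{t_N}+\int_{|y|>R}\frac{\rho_N(y)}{y^2}\,dy.$$

For the interval $(-R,R)$ we have $Q(x,d(x))\ge\kappa_N(R)\,d(x)^2/5$. The lower bound of (1.5) gives, for large $R$,

$$-\ln E_\alpha\big((-R,R)\big)\ge c\,\limsup_N\kappa_N(R)\;R^2\int_{-R/2}^{R/2}\rho_\alpha.$$

At fixed $\alpha$ the left side is $O(R^{8/3})$ [5], and the last integral is asymptotic to a positive constant times $R^{4/3}$ [23]. Hence $\limsup_N\kappa_N(R)\to0$ as $R\to\infty$.

For $I\subset(-R/2,R/2)$, the term $1/t_N$ and the region $|y|>R$ contribute at most $4\ell^2\kappa_N(R)\int_I\rho_N$ to $W(I)$. Therefore $W(I)$ converges to the double integral in (D.1), and (1.5) passes to the limit.
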